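# Hüsler–Reiss Margins Without Matrix Completions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for multivariate extremes are often specified through bivariate Hüsler–Reiss margins. Their parameters are required to form a conditionally negative definite matrix, or to admit a completion to one. We show that this requirement is not necessary for the existence of a joint distribution. At every strength of dependence, each Euclidean configuration without three collinear points lies in the interior of the set of compatible parameters. Under weak dependence, only the triangle inequality for the square roots of the parameters remains. In dimension $d$, the smallest slack in this inequality that guarantees compatibility is $\sqrt{8\log d}+o(1)$. For margins on the edges of a graph, compatibility always implies the existence of a completion if and only if the graph has no $K_4$ minor, and deciding compatibility is NP-hard. As an application, we construct stationary max-stable lattice processes with Hüsler–Reiss pairs whose parameter function is a large multiple of $\|h\|^\alpha$, for any norm and any $\alpha\in(0,2)$.

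## 1 Introduction

In the analysis of multivariate extremes, dependence is commonly described and estimated one pair of variables at a time (Padoan et al., 2010). A standard model for a pair is the distribution of Hüsler and Reiss (1989), which has a single parameter $\Gamma_{ij}\ge0$. Such pairs are the margins of a multivariate Hüsler–Reiss distribution, or of a Brown–Resnick process, exactly when $\Gamma$ is a variogram, that is, a matrix of squared Euclidean distances (Kabluchko et al., 2009).

In extremal graphical models (Engelke and Hitz, 2020), only the margins along a graph are specified. Hentschel et al. (2025) prove that a partial matrix determines a unique Hüsler–Reiss graphical model whenever it has a conditionally negative definite completion. They also observe that parameters estimated clique by clique may have no such completion. This leaves open whether the fitted margins then contradict each other, or whether they belong to a joint distribution of another kind.

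For Gaussian margins the answer is immediate, since the covariance matrix of any joint distribution is a completion. For extremes this argument fails. The parameter $\Gamma_{ij}$ is a variance given that variable $i$ or $j$ is large, so disjoint pairs refer to different probability measures.

The closest earlier work is by Molchanov and Schmutz (2027). They start from a valid variogram and determine which margins identify the Hüsler–Reiss law among all max-stable laws. Their compatibility criterion concerns existence within the Hüsler–Reiss family. Compatibility among all extreme value models has been studied for one tail dependence coefficient per pair (Embrechts et al., 2016; Fiebig et al., 2017), where it is NP-complete (Janßen et al., 2023). Here the entire bivariate distributions are prescribed. To our knowledge, no compatible Hüsler–Reiss margins outside the variogram cone were known.

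Our results can be illustrated by the matrices

$$
\Gamma=t\begin{pmatrix}0&1&x&1\\1&0&1&x\\x&1&0&1\\1&x&1&0\end{pmatrix},\qquad t,x>0, \tag{1}
$$

which are variograms if and only if $x\le2$.

First, we show that the variogram condition can be violated at every strength of dependence. In (1), for every $t$, the margins remain compatible when $x$ is slightly larger than $2$.

Second, we find the condition that replaces it under weak dependence, with a sharp threshold in the dimension. In (1), every $x<4$ is compatible for large $t$, and no $x>4$ ever is.

Third, we characterize the graphs on which completion decides compatibility, and we show that the general problem is computationally hard.

These results are stated in Section 3. Section 4 gives a dimension-free version for spatial models with non-Euclidean distances. All proofs are in the supplementary material.

## 2 Extremal models with Hüsler–Reiss margins

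### 2.1 Multivariate generalized Pareto distributions

Let $V=\{1,\dots,d\}$ with $d\ge3$. On the standard exponential scale, a multivariate generalized Pareto vector $Y$ is determined by its exponent measure $\Lambda$. If $\Lambda$ is concentrated on $\mathbb R^d$, it can be written as

$$
\Lambda(A)=\int\!\!\int \mathbf 1\{y+r\mathbf 1\in A\}\,e^{-r}\,dr\,m(dy),\qquad \int e^{y_i}\,m(dy)=1,\quad i\in V,
$$

for a measure $m$ on $\mathbb R^d$, which we call a *generator* (cf. Rootzén et al., 2018). Conversely, every generator defines an exponent measure. It also defines a max-stable distribution function with standard Gumbel margins, namely $x\mapsto\exp(-\int\max_k e^{y_k-x_k}\,m(dy))$.

We write $P_i(dy)=e^{y_i}m(dy)$. Under $P_i$, the differences $y_k-y_l$ have the same joint law as the differences $Y_k-Y_l$ given $Y_i>0$.

### 2.2 Hüsler–Reiss margins

The margin of a pair $(i,j)$ is Hüsler–Reiss with parameter $\Gamma_{ij}$ if

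$$
y_j-y_i\sim N_{ij}:=\mathcal N(-\Gamma_{ij}/2,\ \Gamma_{ij})\quad\text{under }P_i. \tag{2}
$$

This condition is symmetric in $i$ and $j$. An exponent measure with such margins along a connected graph is concentrated on $\mathbb R^d$, so nothing is lost by working with generators. Throughout, we put $\rho_{ij}=\sqrt{\Gamma_{ij}}$ and write $\Phi$ for the standard normal distribution function.

All parameter matrices are symmetric with zero diagonal, and topological notions refer to that linear space. Let $\mathcal D_d$ be the open cone of matrices with $v^\top\Gamma v<0$ for all $0\ne v\perp\mathbf 1$. Its closure $\overline{\mathcal D}_d$ consists of the variograms $\Gamma_{ij}=|v_i-v_j|^2$ with $v_1,\dots,v_d\in\mathbb R^q$. The corresponding Hüsler–Reiss distribution is generated by the law of

$$
y_k(\xi)=\langle v_k,\xi\rangle-|v_k|^2/2,\qquad \xi\sim\mathcal N(0,I_q). \tag{3}
$$

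**Definition 1.** Let $G=(V,E)$ be a connected graph. A partial matrix with entries $\Gamma_{ij}\ge0$, $(i,j)\in E$, is *compatible* if some generator satisfies (2) on every edge. It is *completable* if it extends to an element of $\overline{\mathcal D}_d$. The set of compatible matrices on the complete graph is denoted by $\mathcal K_d$.

Compatibility concerns the margins only. We do not require the joint distribution to be Markov with respect to $G$.

**Proposition 2.**

(a) The set $\mathcal K_d$ is closed, contains $\overline{\mathcal D}_d$, and is stable under addition. If $\Gamma\in\mathcal K_n$ and $\pi:V\to\{1,\dots,n\}$, then $(\Gamma_{\pi(i)\pi(j)})\in\mathcal K_d$.

(b) Every matrix in $\mathcal K_d+\mathcal D_d$, and hence every interior point of $\mathcal K_d$, is realized by an exponent measure with a positive continuous density.

(c) If a partial matrix is compatible and $(i,j)\in E$, then $\rho_{ij}$ is at most the sum of $\rho$ along any path from $i$ to $j$.

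(d) If $\Gamma\in\mathcal K_d$, then $(e^{-\Gamma_{ij}/8})$ is positive semi-definite. In particular, $t\Gamma\in\mathcal K_d$ for arbitrarily small $t>0$ only if $\Gamma\in\overline{\mathcal D}_d$.

## 3 Compatibility problems

By Proposition 2, the set $\mathcal K_d$ lies between the squared Euclidean distances and the squares of arbitrary pseudometrics. We compare it with each of these in turn, and then pass to general graphs.

### 3.1 Euclidean configurations

A singular covariance matrix lies on the boundary of the set of valid parameters for Gaussian pairs. The analogous statement for Hüsler–Reiss pairs is false.

**Theorem 3.** Let $\Gamma_{ij}=|v_i-v_j|^2$. Then $\Gamma$ is an interior point of $\mathcal K_d$ if and only if no three of $v_1,\dots,v_d$ lie on a line.

Thus the boundary of the variogram cone obstructs compatibility only where a triangle inequality is tight. For $d\ge4$, there are open sets of compatible matrices that have arbitrarily small entries and are not variograms. Applying the theorem to the corners of a square gives the first claim about (1). The neighbourhood in the theorem is not explicit, and Proposition 2(d) shows that the possible violation is small when dependence is strong.

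### 3.2 General metrics

We say that $\rho$ has *slack* $\delta\ge0$ if

$$
\rho_{ik}\le\rho_{ij}+\rho_{jk}-\delta\qquad\text{for all distinct }i,j,k. \tag{4}
$$

Adding $\delta$ to all off-diagonal entries of any metric produces such a matrix. Let $\delta_d$ be the infimum of those $\delta\ge0$ for which (4) implies $\Gamma\in\mathcal K_d$.

**Theorem 4.** For every $d\ge3$ we have $2\Phi^{-1}\{1-1/(d-1)\}\le\delta_d<\infty$. As $d\to\infty$,

$$
\delta_d=\sqrt{8\log d}+O\!\left(\frac{\log\log d}{\sqrt{\log d}}\right).
$$

In particular, if $\rho$ satisfies all triangle inequalities strictly, then $t\Gamma$ is compatible for all large $t$. The rescaled set $t^{-1}\mathcal K_d$ therefore approaches the variogram cone as $t\to0$, and the cone of all squared pseudometrics as $t\to\infty$.

These two cones are far apart. Expander graphs on $d$ vertices require distortion of order $\log d$ in Euclidean space (Linial et al., 1995). Hence there are compatible matrices whose entrywise ratios to any variogram vary by a factor of order at least $\log^2d$.

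### 3.3 General graphs

**Corollary 5.** Let $G$ be connected. If $G$ has no $K_4$ minor, then a partial matrix on $G$ is compatible if and only if it is completable. Otherwise, for every $\varepsilon>0$, there is a non-empty open set of partial matrices with entries in $(0,\varepsilon)$ that are not completable, but are realized by exponent measures with positive continuous densities.

**Example 6.** The $3\times3$ grid has a $K_4$ minor, and its cliques are its edges. There is thus a distribution whose clique margins are all exactly Hüsler–Reiss, but whose partial matrix has no completion. For data from this distribution, the clique-wise estimator of Hentschel et al. (2025, Section S.2.2) is consistent on every edge, yet it is completable with probability tending to zero. Their consistency theorem excludes this case by assuming a jointly Hüsler–Reiss law.

Completability is a semi-definite feasibility problem. No efficiently checkable criterion describes compatibility unless P = NP.

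**Theorem 7.** Deciding whether a partial matrix with integer entries on a given connected graph is compatible is NP-hard under polynomial-time Turing reductions.

## 4 Application

Spatial models often use a power function $\Gamma_{ij}=t^2D(i,j)^\alpha$ of a distance $D$. For non-Euclidean distances, such as travel times, this need not be a variogram. The bivariate model is nevertheless valid above a scale that does not depend on the number of sites.

**Theorem 8.** Let $(\mathcal S,D)$ be a countable metric space in which distinct points are at distance at least $1$, and balls of radius $r\ge1$ contain at most $Ar^q$ points. Let $\alpha\in(0,2)$. There is $t_0=t_0(\alpha,A,q)$ such that, for every $t\ge t_0$, some max-stable process on $\mathcal S$ has Hüsler–Reiss bivariate margins with

$$
\Gamma_{ij}=t^2D(i,j)^\alpha,\qquad i,j\in\mathcal S.
$$

If $\mathcal S=\mathbb Z^q$ and $D$ is translation invariant, the process can be chosen stationary.

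**Example 9.** For the Manhattan distance on $\mathbb Z^2$ and $1<\alpha<2$, the corners of a unit square give a matrix of the form (1) with $x=2^\alpha>2$. The process in Theorem 8 then has Hüsler–Reiss pairs that belong to no Brown–Resnick process. By Proposition 2, a lower bound on $t$ is necessary here, and no exponent $\alpha>2$ is possible.

## References

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.

Embrechts, P., Hofert, M. and Wang, R. (2016). Bernoulli and tail-dependence compatibility. *Ann. Appl. Probab.* 26.

Engelke, S. and Hitz, A. S. (2020). Graphical models for extremes. *J. R. Stat. Soc. B* 82.

Fiebig, U.-R., Strokorb, K. and Schlather, M. (2017). The realization problem for tail correlation functions. *Extremes* 20.

Hentschel, M., Engelke, S. and Segers, J. (2025). Statistical inference for Hüsler–Reiss graphical models through matrix completions. *J. Amer. Statist. Assoc.* 120; arXiv:2210.14292.

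Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7.

Janßen, A., Neblung, S. and Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. *Extremes* 26.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37.

Karger, D., Motwani, R. and Sudan, M. (1998). Approximate graph coloring by semidefinite programming. *J. ACM* 45.

Laurent, M. (1998). A connection between positive semidefinite and Euclidean distance matrix completion problems. *Linear Algebra Appl.* 273.

Linial, N., London, E. and Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15.

Molchanov, I. and Schmutz, M. (2027). Hüsler–Reiss meet Black–Scholes. arXiv:2612.44673.

Padoan, S. A., Ribatet, M. and Sisson, S. A. (2010). Likelihood-based inference for max-stable processes. *J. Amer. Statist. Assoc.* 105.

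Rootzén, H., Segers, J. and Wadsworth, J. L. (2018). Multivariate generalized Pareto distributions: parametrizations, representations, and properties. *J. Multivariate Anal.* 165.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3.

---

# Supplementary Material

## S.1 Background

The second part of the following lemma is the usual duality for marginal problems, in the spirit of Strassen (1965).

**Lemma S.1.**

(a) Suppose that $m_n$ are measures on $\mathbb R^d$ such that, for all $i\ne j$, the image of $e^{y_i}m_n$ under $y_j-y_i$ converges weakly to $N_{ij}$. Then $\Gamma\in\mathcal K_d$.

(b) If $\Gamma$ has non-negative entries and $\Gamma\notin\mathcal K_d$, then there are continuous functions $f_{ij}(x)=O(1+e^x)$, $i<j$, with

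$$
F_f(y):=\sum_{i<j}e^{y_i}f_{ij}(y_j-y_i)\ge0\ \text{ on }\mathbb R^d,\qquad \sum_{i<j}\int f_{ij}\,dN_{ij}<0.
$$

*Proof.* Let $\Delta$ be the closed unit simplex. For $g\in C_c(\mathbb R)$, the function $z_i\,g(\log(z_j/z_i))$, set to zero if $z_iz_j=0$, is continuous on $\Delta$. Suppose that a measure $\nu$ on $\Delta$ satisfies

$$
\int z_i\,d\nu=1,\qquad \int z_i\,g(\log(z_j/z_i))\,d\nu=\int g\,dN_{ij} \tag{S.1}
$$

for all such $g$ and all $i\neq j$. Letting $g\uparrow1$ shows that $\nu(z_i>0=z_j)=0$. So $\nu$ lives on the open simplex, and its image under the componentwise logarithm is a generator satisfying (2).

For (a), take the images of $(\sum_ke^{y_k})m_n$ under $y\mapsto e^y/\sum_ke^{y_k}$. Their masses tend to $d$, and any weak limit point satisfies (S.1).

For (b), consider sums $\sum_{i<j}\psi_{ij}(z_i,z_j)$ of continuous $1$-homogeneous functions on $[0,\infty)^2$, and put $f_{ij}(x)=\psi_{ij}(1,e^x)$. If the assertion fails, then $\sum\int f_{ij}\,dN_{ij}\ge0$ whenever the sum is non-negative. This expression is then a well-defined positive functional on a subspace of $C(\Delta)$ containing $1=\sum_iz_i$. By the Hahn–Banach and Riesz theorems it is represented by a positive measure. That measure satisfies (S.1), a contradiction. ∎

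## S.2 Proofs

### S.2.1 Proof of Proposition 2

(a) Closedness follows from Lemma S.1(a), and the inclusion from (3). Convolving two generators convolves their measures $P_i$ and adds the parameters in (2). For the last claim, use the coordinates $y_{\pi(i)}$.

(b) After convolution with a non-degenerate generator (3), the vector $(y_k-y_1)_{k>1}$ has a positive continuous density $p$ under $P_1$. The exponent measure has density $e^{-y_1}p(y_2-y_1,\dots,y_d-y_1)$.

(c) This is the group privacy argument of Dong et al. (2022). Assume $\rho_{ij}>0$, and put $q_k=\Phi^{-1}\{P_k(y_j>y_i)\}$. Then $q_j-q_i=\rho_{ij}$. On any edge $(k,l)$, the likelihood ratio $dP_l/dP_k=e^{y_l-y_k}$ is distributed as that of a Gaussian shift by $\rho_{kl}$. The Neyman–Pearson lemma gives $q_l-q_k\le\rho_{kl}$, and we sum along the path.

(d) By (2),

$$
\int e^{(y_i+y_j)/2}\,dm=e^{-\Gamma_{ij}/8}, \tag{S.2}
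$$

so these numbers form a Gram matrix. For $v\perp\mathbf 1$, divide $\sum v_iv_je^{-t\Gamma_{ij}/8}\ge0$ by $t$ and let $t\to0$. ∎

### S.2.2 Proof of Theorem 3

If three points are collinear, an arbitrarily small perturbation of $\Gamma$ violates Proposition 2(c). Assume from now on that no three are collinear, so that all triangle inequalities are strict. Suppose that $\Gamma^n\to\Gamma$ with $\Gamma^n\notin\mathcal K_d$.

For $e=(i,j)$ with $i<j$, let $g^n_e$ and $g_e$ be the normal densities in (2) for $\Gamma^n$ and $\Gamma$. Put $\|f\|_n=\sum_e\int|f_e|g_e^n$. Call a family $f$ *null* if $f_e(x)=a_e+b_ee^x$ and $F_f\equiv0$. Null families form a finite-dimensional space and satisfy $\sum_e\int f_eg_e^n=\sum_e(a_e+b_e)=0$.

Take $f^n$ from Lemma S.1(b), subtract a nearest null family, and rescale. Then

$$
F_{f^n}\ge0,\qquad \sum_e\int f^n_eg^n_e<0,\qquad 1=\|f^n\|_n\le\|f^n-f\|_n\quad\text{for all null }f. \tag{S.3}
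$$

Along a subsequence, $f_e^n(x)\,dx$ converges vaguely to a signed Radon measure $\mu_e$, with $\sum_e\int g_e\,d|\mu_e|\le1$. We show that $\mu$ is null and that $\|f^n-\mu\|_n\to0$, which contradicts (S.3).

*Step 1: a lower bound.* Fix $e=(i,j)$ and set

$$
\theta_k=\frac{\rho_{ik}-\rho_{jk}+\rho_{ij}}{2\rho_{ij}},
$$

so that $\theta_i=0$ and $\theta_j=1$. The strict triangle inequalities give

$$
|\theta_l-\theta_k|<\rho_{kl}/\rho_{ij},\qquad \{k,l\}\ne\{i,j\},\ k\neq l. \tag{S.4}
$$

Let $U_i=U_j=0$, and let the other $U_k$ be independent with a continuous, compactly supported density. Evaluate $F_f$ at $y_k=\theta_kx+U_k$ and take expectations. If $F_f\ge0$, this yields

$$
f_e+(Tf)_e\ge0,\qquad (Tf)_e(x)=\sum_{(k,l)\ne e}e^{\theta_kx}\int p_{e,kl}\{x'-(\theta_l-\theta_k)x\}\,f_{kl}(x')\,dx'. \tag{S.5}
$$

Here $p_{e,kl}\in C_c(\mathbb R)$ is the density of the measure $\mathbb E[e^{U_k};\,U_l-U_k\in\cdot\,]$.

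On the support of the integrand, $x'=(\theta_l-\theta_k)x+O(1)$. By (S.4), the ratio $g_e^n(x)/g_{kl}^n(x')$ therefore has Gaussian decay in $x$. Hence there are $C,c>0$ such that, for all large $n$,

$$
g^n_e(x)\,|(Tf)_e(x)|\le Ce^{-cx^2}\|f\|_n.
$$

Vague convergence gives $Tf^n\to T\mu$ pointwise. By dominated convergence,

$$
g_e^n(Tf^n)_e\to g_e(T\mu)_e\quad\text{in }L^1(\mathbb R). \tag{S.6}
$$

The non-negative measures $g_e^n\{f_e^n+(Tf^n)_e\}\,dx$ converge vaguely, and mass cannot increase in such a limit. Together with (S.3) and (S.6), this gives

$$
\sum_e\int g_e\,d\mu_e\le0. \tag{S.7}
$$

*Step 2: the limit is null.* Let $y(\xi)$ be as in (3), let $x_e(\xi)=y_j(\xi)-y_i(\xi)$, and let $\phi_q$ be the standard normal density on $\mathbb R^q$. For $\psi\in C_c^\infty(\mathbb R^q)$, the image of $e^{y_i(\xi)}\psi(\xi)\phi_q(\xi)\,d\xi$ under $x_e$ has a density $\psi_e\in C^\infty_c(\mathbb R)$. For $u\in\mathbb R^d$, define

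$$
J_\psi(u)=\lim_n\int F_{f^n}\{y(\xi)+u\}\,\psi(\xi)\phi_q(\xi)\,d\xi
=\sum_{e=(i,j)}e^{u_i}\int\psi_e(x-u_j+u_i)\,\mu_e(dx).
$$

This expression is smooth in $u$, linear in $\psi$, and non-negative for $\psi\ge0$. As $\psi\uparrow1$, we have $\psi_e\uparrow g_e$, so $J_\psi(0)$ increases to the left-hand side of (S.7). Therefore $J_\psi(0)=0$ for every $\psi\ge0$. The origin is then a minimum, so $\nabla J_\psi(0)=0$. By linearity this holds for all $\psi$.

For $e=(i,j)$, define the distributions

$$
A_{e,i}=\mu_e-\mu_e',\qquad A_{e,j}=e^{-x}\mu_e'.
$$

The derivative $\partial J_\psi/\partial u_k$ at the origin is the distribution $\sum_{e\ni k}A_{e,k}\circ x_e$ applied to the test function $e^{y_k}\psi\phi_q$. Thus

$$
\sum_{e\ni k}A_{e,k}\circ x_e=0\quad\text{on }\mathbb R^q,\qquad k\in V. \tag{S.8}
$$

The gradients of the affine functions $x_e$, $e\ni k$, are pairwise non-parallel. We now argue as in the Darmois–Skitovich theorem. Fix $e\ni k$. For each other $e'\ni k$, differentiate (S.8) in a direction orthogonal to $\nabla x_{e'}$ but not to $\nabla x_e$. These $d-2$ derivatives remove all terms but one and give $A_{e,k}^{(d-2)}=0$. So every $A_{e,k}$ is a polynomial.

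By definition, $\mu_e=A_{e,i}+e^xA_{e,j}$ and $\mu_e'=e^xA_{e,j}$. Hence $A_{e,i}'+e^xA_{e,j}'=0$, which forces both polynomials to be constant. Now (S.8) gives $F_\mu=\sum_ke^{y_k}\sum_{e\ni k}A_{e,k}=0$, so $\mu$ is null.

*Step 3: convergence in norm.* The family $\tilde f^n=f^n-\mu$ has bounded norm, converges vaguely to zero, and satisfies the first two relations in (S.3). Using (S.5) and the argument for (S.6),

$$
\|\tilde f^n\|_n\le2\sum_e\int(\tilde f_e^n)^-g_e^n\le2\sum_e\int|(T\tilde f^n)_e|\,g_e^n\longrightarrow0.\qquad∎
$$

### S.2.3 Construction of generators

The proofs of Theorems 4 and 8 share several auxiliary results. We build a generator from pieces, each of which fits part of some margins and contributes little to the others. The letter $C$ denotes absolute constants.

For a matrix with positive off-diagonal entries, put

$$
s_{ij}(y)=(y_j-y_i)/\rho_{ij}+\rho_{ij}/2.
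$$

Then $s_{ji}=\rho_{ij}-s_{ij}$ and $y_i+s_{ij}^2/2=y_j+s_{ji}^2/2$. The *profile* $M_{ij}m$ of a measure $m$ is the Lebesgue density of the image of $\exp(y_i+s_{ij}^2/2)\,m(dy)$ under $s_{ij}$. Condition (2) holds for $m/\sqrt{2\pi}$ exactly when $M_{ij}m\equiv1$.

A *target* is a family of measurable functions $f_{ij}:\mathbb R\to[\tfrac12,\tfrac32]$, $i\neq j$, such that $f_{ji}(\rho_{ij}-s)=f_{ij}(s)$ and

$$
c_i:=\int f_{ij}(s)e^{-s^2/2}\,ds
$$

does not depend on $j$. Functions are identified up to null sets.

**Lemma S.2.** Suppose that for every target $f$ there is a measure $m$ with $|M_{ij}m-f_{ij}|\le\frac12$ for all $i\ne j$. Then $\Gamma\in\mathcal K_d$.

*Proof.* Start with $f^0\equiv1$. Given $f^n$, choose $m^n$ as in the hypothesis and put $f^{n+1}=1+f^n-Mm^n$. This is again a target, because $\int M_{ij}m^n(s)e^{-s^2/2}ds=\int e^{y_i}dm^n$ does not depend on $j$. The average of $m^0,\dots,m^{N-1}$ has profiles $1+(f^0-f^N)/N$, which tend to $1$ uniformly. Divide by $\sqrt{2\pi}$ and apply Lemma S.1(a). ∎

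Profiles have a geometric meaning. Suppose that $y_k=-(w_k^2+H^2)/2$ for all $k$, where $H\ge0$, and that $w_k,w_l,\rho_{kl}$ are the sides of a triangle. Let $h$ be its height over the side $\rho_{kl}$. Then $s_{kl}$ is the position of the foot of that height, and

$$
y_k+s_{kl}^2/2=-(h^2+H^2)/2. \tag{S.9}
$$

We say that a triangle has slack $\eta$ if its three triangle inequalities hold with a margin of at least $\eta$.

**Lemma S.3.** Consider triangles with sides $a,b,c$, with height $h$ and foot $s$ on the fixed side $c>0$.

(a) If the slack is $\eta\geq 0$, then $h^2\ge\eta\min(a,b)/2\ge\eta^2/2$.

(b) Let $\nu$ be a measure on the pairs $(a,b)$ with Lebesgue density at most $B$, concentrated on triangles with $h\ge h_0\geq 0$. Then the image of $e^{-h^2/2}\nu$ under $s$ has density at most $2Be^{-h_0^2/2}$.

*Proof.* (a) Let $a\le b$. By Heron's formula,

$$
4c^2h^2=(a+b+c)(b+c-a)(a+b-c)(a+c-b).
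$$

The first two factors are at least $2c$ and $c$. The last two are at least $\eta$ and sum to $2a$, so their product is at least $\eta a$, and $a\ge\eta$.

(b) The map $(s,h)\mapsto(a,b)=(\sqrt{s^2+h^2},\sqrt{(c-s)^2+h^2})$ is injective for $h>0$. The rows of its Jacobian matrix are unit vectors, so $da\,db\le ds\,dh$. Integrate over $h\ge h_0$. ∎

For the next two lemmas, fix a target $f$ and numbers $H\ge0$, $\eta>0$. Assume that

$$
R:=H+2\eta\ge1,\qquad \rho\text{ has slack }\delta\ge2R+\eta=2H+5\eta. \tag{S.10}
$$

Adding two instances of (4) shows that $\rho_{ij}\ge\delta$ for all $i\neq j$.

**Lemma S.4 (vertex measures).** For each $i$ there is a measure $m_i$ such that, for distinct $j,k\neq i$,

$$
|M_{ij}m_i-f_{ij}\mathbf 1_{[-R,R]}|\le Ce^{-R^2/2},\qquad
M_{jk}m_i\le CR\exp\Big[-\frac{R^2}2-\frac\eta4\{\min(\rho_{ij},\rho_{ik})-2R\}\Big].
$$

*Proof.* Let $Z_j$, $j\ne i$, be independent with densities $f_{ij}(z)e^{-z^2/2}/c_{ij}$ on $[-R,R]$, where $c_{ij}$ is the normalizing constant. Let $m_i$ be $c_i$ times the law of

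$$
y_i=0,\qquad y_j=\rho_{ij}Z_j-\rho_{ij}^2/2.
$$

Then $M_{ij}m_i=(c_i/c_{ij})f_{ij}\mathbf 1_{[-R,R]}$, which gives the first bound.

For the second, write $a=\rho_{ij}$, $b=\rho_{ik}$, $c=\rho_{jk}$. Under $m_i$, the pair $(Z_j,Z_k)=(u,v)$ has density at most $Ce^{-(u^2+v^2)/2}$ on $[-R,R]^2$. Define $w_j,w_k\ge0$ by

$$
w_j^2=(a-u)^2+v^2-R^2,\qquad w_k^2=(b-v)^2+u^2-R^2.
$$

Since $a-u\ge R$ and $b-v\ge R$, squaring shows that

$$
a-u-(R-|v|)\le w_j\le a-u,\qquad b-v-(R-|u|)\le w_k\le b-v.
$$

It follows that

$$
w_j+w_k\ge a+b-2R,\qquad |w_j-w_k|\le|a-b|+2R,\qquad \min(w_j,w_k)\ge\min(a,b)-2R.
$$

So $(w_j,w_k,c)$ is a triangle with slack $\delta-2R\ge\eta$. Its foot is $s_{jk}$, and its height $h$ satisfies

$$
y_j+s_{jk}^2/2-(u^2+v^2)/2=-(h^2+R^2)/2.
$$

Finally, $s_{jk}=(bv-au)/c+\text{const}$ and $\max(a,b)\ge c/2$. The image of Lebesgue measure on $[-R,R]^2$ under $s_{jk}$ therefore has density at most $4R$. Lemma S.3(a) completes the proof. ∎

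The next construction is a randomized form of the classical McShane–Katětov formula for adding a point to a metric space. Fix a pair $\{i,j\}$ and a Borel set

$$
I\subseteq\{s:|s|\ge R,\ |\rho_{ij}-s|\ge R\}.
$$

For $s\in I$, put $w_i=\sqrt{s^2-H^2}$ and $w_j=\sqrt{(\rho_{ij}-s)^2-H^2}$. For $k\ne i,j$, put

$$
w_k=W_k-U_k,\qquad W_k=\min(w_i+\rho_{ik},\,w_j+\rho_{jk}), \tag{S.11}
$$

where the $U_k$ are independent and uniform on $[\eta,2\eta]$. Let $m_{ij}$ be the image of $f_{ij}(s)\mathbf 1_I(s)\,ds\otimes\mathbb P(dU)$ under $y_k=-(w_k^2+H^2)/2$, $k\in V$.

**Lemma S.5 (edge measures).** We have $M_{ij}m_{ij}=f_{ij}\mathbf 1_I$. If $\{k,l\}$ is any other pair and $\min(w_k,w_l)\ge w_*\geq 0$ for all $s$ and $U$, then

$$
M_{kl}m_{ij}\le12\eta^{-1}\exp(-H^2/2-\eta w_*/4).
$$

If $\{k,l\}$ is disjoint from $\{i,j\}$, then also $M_{kl}m_{ij}\le12\eta^{-1}e^{-3H^2/2}$.

*Proof.* The first claim holds because $s_{ij}=s$ and $y_i=-s^2/2$. From $|s|-H\le w_i\le|s|$ and the analogous bounds for $w_j$, we obtain

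$$
w_i,w_j\ge2\eta,\qquad w_i+w_j\ge\rho_{ij}-2H,\qquad|w_i-w_j|\le\rho_{ij}+H.
$$

For $k\ne i,j$, consider the two terms of the minimum in (S.11) and use (4). This gives

$$
\begin{aligned}
\rho_{ik}+w_i-w_k&\ge\eta,\\
w_i+w_k-\rho_{ik}&\ge\min(2w_i,\ \delta-2H)-2\eta\ge\eta,\\
\rho_{ik}+w_k-w_i&\ge\min(2\rho_{ik},\ \delta-H)-2\eta\ge\eta.
\end{aligned}
$$

So $(w_i,w_k,\rho_{ik})$ has slack $\eta$, and the same holds with $j$ in place of $i$.

For distinct $k,l\ne i,j$, we have $|W_k-W_l|\le\rho_{kl}-\delta$ and

$$
W_k+W_l\ge\rho_{kl}+\min(\delta,\ 2\delta-2H)=\rho_{kl}+\delta.
$$

So $(w_k,w_l,\rho_{kl})$ has slack $\delta-4\eta\ge2H+\eta$. By Lemma S.3(a), its squared height is at least $2H^2$.

It remains to bound densities. Each of $w_i,w_j$ is an at most two-to-one function of $s$ whose derivative has modulus at least $1$. Under $ds$ they have densities at most $2$, so $W_k$ and $w_k$ have densities at most $4$. In any pair $\{k,l\}\ne\{i,j\}$ one index, say $l$, lies outside $\{i,j\}$. Given all variables other than $U_l$, the density of $w_l$ is at most $1/\eta$. Since $f_{ij}\le3/2$, the joint density of $(w_k,w_l)$ is at most $6/\eta$. Now apply (S.9) and Lemma S.3. ∎

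### S.2.4 Proof of Theorem 4

*Upper bound.* Assume (S.10) and fix a target. Let $m$ be the sum of all vertex measures and of one edge measure per unordered pair, with the largest admissible set $I$.

For a pair $(i,j)$, the sets $[-R,R]$, $[\rho_{ij}-R,\rho_{ij}+R]$ and $I$ partition the real line up to endpoints. Lemmas S.4 and S.5 therefore give

$$
|M_{ij}m-f_{ij}|\le C\big(dRe^{-R^2/2}+d\eta^{-1}e^{-H^2/2}+d^2\eta^{-1}e^{-3H^2/2}\big). \tag{S.12}
$$

By Lemma S.2, we have $\delta_d\le2H+5\eta$ whenever the right-hand side is at most $1/2$. For fixed $d$, this holds with $\eta=1$ and $H$ large. As $d\to\infty$, take

$$
\eta=(\log d)^{-1/2},\qquad H^2=2\log d+2\log\log d.
$$

Then (S.12) is $O\{(\log d)^{-1/2}\}$, and $2H+5\eta$ has the stated expansion.

*Lower bound.* Label the vertices $0,1,\dots,n$, where $n=d-1$. For $L>\delta$, put

$$
\rho_{0a}=L,\qquad\rho_{ab}=2L-\delta,\qquad 1\le a\ne b\le n. \tag{S.13}
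$$

This matrix has slack $\delta$. Suppose that it is compatible. The variables $Z_a=s_{0a}$ are standard normal under $P_0$, and (S.2) for the pair $(a,b)$ becomes

$$
\mathbb E_{P_0}\exp\{L(Z_a+Z_b-\delta)/2\}=e^{-\delta^2/8}\le1.
$$

By Markov's inequality, for every $\varepsilon>0$,

$$
P_0(Z_a>\delta/2+\varepsilon,\ Z_b>\delta/2+\varepsilon)\le e^{-L\varepsilon}. \tag{S.14}
$$

Bonferroni's inequality now gives $n\{1-\Phi(\delta/2+\varepsilon)\}\le1+n^2e^{-L\varepsilon}$. If $\delta>\delta_d$, this holds for all $L>\delta$. Letting $L\to\infty$ and then $\varepsilon\to0$ yields $\delta\ge2\Phi^{-1}(1-1/n)$. The usual expansion of normal quantiles finishes the proof. ∎

### S.2.5 Proof of Corollary 5

Completable matrices are compatible by (3). For the converse, suppose that $G$ has no $K_4$ minor and that the partial matrix is compatible. By Proposition 2(c), the shortest-path pseudometric with edge lengths $\rho$ extends $\rho$. On such graphs this implies completability (Laurent, 1998). Indeed, $G$ is a spanning subgraph of a $2$-tree, which is built by repeatedly joining a new vertex to both ends of an existing edge. The triangle inequality allows us to place each new vertex in the plane at its two prescribed distances.

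Now suppose that $G$ has a $K_4$ minor. Since $G$ is connected, there is a map $\pi:V\to\{1,2,3,4\}$ whose fibres are connected and pairwise adjacent. By Theorem 3, we can choose a compatible matrix $\Gamma$ of the form (1) with $x>2$ and all entries below $\varepsilon$. Then $\Gamma^\pi=(\Gamma_{\pi(i)\pi(j)})$ belongs to $\mathcal K_d$.

A Euclidean completion of the restriction of $\Gamma^\pi$ to $G$ would map each fibre to a single point. It would thus represent $\Gamma$ as a variogram, which is impossible. The set of completable matrices is closed, because on a connected graph bounded edge lengths give bounded completions. Hence the restrictions of $\Gamma^\pi+\Gamma'$, for all sufficiently small $\Gamma'\in\mathcal D_d$, form an open set of non-completable matrices. Proposition 2(b) provides the densities. ∎

### S.2.6 Proof of Theorem 7

Zuckerman (2007) shows that, for every $\varepsilon>0$, approximating the chromatic number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$ is NP-hard. We use the configuration whose Euclidean version gives the vector colourings of Karger et al. (1998).

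Let $G'$ be a graph on $\{1,\dots,n\}$, with $n$ large and chromatic number $k\ge2$. Join a new vertex $0$ to all others. For integers $0\le\delta<n$, prescribe (S.13) with $L=n$ on the edges of the resulting graph. With $n$ compatibility tests we find the least $\delta$ for which this partial matrix is compatible. Call it $\delta_*$.

If $\delta>\delta_{k+1}$, then the full matrix (S.13) on $k+1$ vertices is compatible. Pulling it back along a $k$-colouring shows that our partial matrix is compatible too. By Theorem 4, $\delta_*$ exists and

$$
\delta_*\le\sqrt{8\log k}+O(1).
$$

Conversely, take a generator for $\delta_*$ and consider the random set $S=\{a:Z_a>\delta_*/2+1\}$ under $P_0$. Inequality (S.14) holds for every edge $(a,b)$ of $G'$. So, for each vertex $a$, the probability that $S$ is an independent set containing $a$ is at least

$$
p=1-\Phi(\delta_*/2+1)-n^2e^{-n}=\exp\{-\delta_*^2/8-O(\sqrt{\log n})\}.
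$$

Draw $\lfloor p^{-1}\log n\rfloor+1$ independent copies of $S$. By a union bound, those that are independent sets cover all vertices with positive probability. Thus $k\le1+p^{-1}\log n$.

The two bounds give $\log k=\delta_*^2/8+O(\sqrt{\log n})$. Hence $\delta_*$ determines $k$ within a factor $n^{o(1)}$. ∎

### S.2.7 Proof of Theorem 8

Put $\beta=\alpha/2$, $\rho=tD^\beta$ and $\kappa=2-2^\beta\in(0,1)$. Since $(x+y)^\beta\le x^\beta+(2^\beta-1)y^\beta$ for $x\ge y\ge0$, we have

$$
\rho_{ik}\le\rho_{ij}+\rho_{jk}-\kappa\min(\rho_{ij},\rho_{jk}). \tag{S.15}
$$

In particular, $\rho$ has slack $\kappa t$. By the growth assumption,

$$
\varepsilon(t):=\sup_i\sum_{j\ne i}e^{-\kappa\rho_{ij}/16}\longrightarrow0,\qquad t\to\infty,
$$

at a rate that depends only on $\alpha$, $A$ and $q$.

We first treat a finite set $V\subseteq\mathcal S$ of at least three points, with a target $f$. Take an integer $\eta\ge1$, put $H=0$ and $R=2\eta$, and assume $\kappa t\ge10\eta$. Then (S.10) holds. To avoid the factors $d$ in (S.12), we add pieces that fit the tails of many margins at once.

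*Step 1: shell measures.* Fix a vertex $i$, an integer $n\ge R$ and a sign. Put

$$
I_+=[n,n+1),\quad I_-=(-n-1,-n],\qquad
b_+(r)=\max\{r-n,\ n+(1-\kappa/2)r\},\quad b_-(r)=r+n.
$$

For the negative sign, every $j\ne i$ is called *eligible*. For the positive sign, $j$ is eligible if $n\le\kappa\rho_{ij}/4$, in which case $b_+(\rho_{ij})=\rho_{ij}-n$.

Set $w_i=n$ and draw the other coordinates independently as follows.

- An eligible $j$ is *active* with a value $z\in I_\pm$ that has sub-probability density $\frac12f_{ij}(z)e^{(n^2-z^2)/2}\le\frac34$. In that case, $w_j=(\rho_{ij}^2-2\rho_{ij}z+n^2)^{1/2}$.
- In all other cases $j$ is *idle*, and $w_j=b_\pm(\rho_{ij})\pm U_j$ with $U_j$ uniform on $[\eta,2\eta]$.

The shell measure is twice the law of $y=(-w_k^2/2)_{k\in V}$.

An active $w_j$ lies within $2$ of $b_\pm(\rho_{ij})$, and $|dz/dw_j|=w_j/\rho_{ij}\le1+(n+1)/\rho_{ij}$. So in all cases $|w_j-b_\pm(\rho_{ij})|\le2\eta$, and $w_j$ has density at most $2n$.

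Consider the pair $(i,j)$. If $j$ is active, then $s_{ij}=z$, and this part of the measure has profile exactly $f_{ij}\mathbf 1_{I_\pm}$. If $j$ is idle, then $w_j\ge\max(n,\rho_{ij}/2)$, and the triangle $(n,w_j,\rho_{ij})$ has slack $\eta$. Indeed, its three margins are at least

$$
U_j,\qquad\min(2n,\kappa\rho_{ij}/2)-U_j,\qquad\rho_{ij}
$$

for the positive sign, and they equal $2n-U_j$, $U_j$ and $2\rho_{ij}-U_j$ for the negative sign. Moreover, $|ds_{ij}/dw_j|=w_j/\rho_{ij}\ge1/2$. By (S.9) and Lemma S.3(a), the idle part has profile at most

$$
4\eta^{-1}e^{-\eta n/4}. \tag{S.16}
$$

Next, consider distinct $j,k\ne i$ with $a=\rho_{ij}\le\rho_{ik}$. The functions $b_\pm$ are $1$-Lipschitz and satisfy $b_-\ge b_+$. Using (S.15), we get

$$
|w_j-w_k|\le\rho_{jk}-\kappa t+4\eta,\qquad
w_j+w_k\ge(1-\kappa/2)a+\rho_{ik}-4\eta\ge\rho_{jk}+\kappa a/2-4\eta.
$$

So $(w_j,w_k,\rho_{jk})$ has slack $\eta$. Also $\min(w_j,w_k)\ge n+a/2-2\eta\ge n+a/4$. By Lemma S.3, the profile of the shell measure on $(j,k)$ is at most

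$$
16n^2e^{-n/4}e^{-a/16}. \tag{S.17}
$$

*Step 2: summing the pieces.* For each pair put $n_{ij}=\lfloor\kappa\rho_{ij}/4\rfloor+1<\rho_{ij}/2$, and use the edge measure with $I=[n_{ij},\rho_{ij}-n_{ij}]$. The vertex measure and the active shell parts at $i$ fit $f_{ij}$ on $(-\infty,n_{ij})$. Those at $j$ fit it on $(\rho_{ij}-n_{ij},\infty)$, and the edge measure fits the rest.

Let $m$ be the sum of all vertex, shell and edge measures. On a fixed pair $\{k,l\}$, the error $|M_{kl}m-f_{kl}|$ has the following contributions.

- The vertex measures at $k$ and $l$, together with the idle parts (S.16) summed over $n\ge2\eta$, contribute at most $Ce^{-\eta^2/2}$.
- The vertex and shell measures at any other vertex $i$ contribute at most $C\exp\{-\min(\rho_{ik},\rho_{il})/16\}$, by Lemma S.4 and (S.17). The sum over $i$ is at most $C\varepsilon(t)$.
- In the edge measure of a pair $\{i,j\}\ne\{k,l\}$, every coordinate satisfies $w_r\ge\kappa\rho_{ij}/4+\min(\rho_{ir},\rho_{jr})/2$. Label the pair so that $i$ is the endpoint nearer to $\{k,l\}$. By Lemma S.5, the contribution is at most
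$$
12\exp\{-\kappa\rho_{ij}/16-\min(\rho_{ik},\rho_{il})/8\}.
$$
The sum over $j$ and $i$ is at most $24\varepsilon(t)\{1+\varepsilon(t)\}$.

Choose first $\eta$ and then $t_0$ so large that the total is at most $1/2$ for all $t\ge t_0$. These choices do not depend on $V$ or $f$. By Lemma S.2, the margins are compatible on every finite $V$.

*Step 3: the process.* Take finite sets increasing to $\mathcal S$, and extend the corresponding max-stable vectors by independent standard Gumbel variables. Their laws are tight in $\mathbb R^{\mathcal S}$, since all univariate margins coincide. Any limit point $X$ is max-stable and has the prescribed bivariate margins.

In the translation invariant case, let $X^{(h)}$ be independent copies of $X$, indexed by the cube $B_N=\{-N,\dots,N\}^q$, and put

$$
X^N_i=\max_{h\in B_N}X^{(h)}_{i+h}-\log|B_N|.
$$

This process is max-stable with the same bivariate margins. Each of its finite-dimensional exponent functions $-\log\mathbb P(X^N_i\le x_i,\ i\in V)$ is an average over $B_N$ of shifted exponent functions of $X$, all bounded by $\sum_{i\in V}e^{-x_i}$. A fixed shift changes this average by $O(1/N)$. Every limit point of $X^N$ is therefore stationary. ∎
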